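# A Lower Bound on Lagrangian Reformulations for Two-Stage Robust Linear Optimization with Binary Uncertainties

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lagrangian dual method of Subramanyam moves binary uncertainty from the constraints of a two-stage robust problem to its objective. The resulting model is small, but its multiplier may be exponentially large. We show that, with continuous first-stage decisions, no compact linear reformulation on a comparable uncertainty set removes this drawback in general. For all $t\ge p\ge2$ we construct a two-stage linear problem of size $\mathrm{poly}(t)$, with recourse values in $[0,1]$ and an arbitrary uncertainty set $\Xi\subseteq\{0,1\}^p$. Consider any linear model with uncertainty only in its objective, at most $2^t$ scenarios, and penalties at most $2^t$. If it reproduces the worst-case cost of every first-stage decision to within $1/10$, then it has more than $|\Xi|/2-2$ inequalities. The bound is unconditional, and enumerating the scenarios attains it up to a polynomial factor. If the cost of each scenario must be reproduced, then $k$ binary recourse variables lower the bound only by a factor of about $2^k$.

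## 1 Motivation

Two-stage robust problems are easier to handle when uncertainty affects only their costs. A recourse decision computed for one scenario then remains feasible in all others, and several exact algorithms rely on this fact [2, 13]. Subramanyam [20] showed that binary uncertainty in the constraints can be moved to the costs by means of one scalar multiplier. With continuous recourse, the worst-case problem becomes a small mixed-integer program that needs no bounds on dual variables.

The multiplier is a coefficient of that program, so its magnitude matters in the way a big-M constant does. One would like it to be comparable to the range of the objective. This can fail for a given formulation, but the failure may be a modeling accident. For instance, $\min\{y\ge0: y\ge1-2^t\xi\}$ needs the multiplier $2^t$. The equivalent model $\min\{y\ge0:y\ge1-\xi\}$ needs only the multiplier $1$.

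A modeler who meets a large multiplier has several remedies.

1. *Strengthening.* Tighten coefficients, add cuts, or pass to an extended formulation.
2. *Other penalties.* Use many multipliers, or penalize other quantities.
3. *Another uncertainty set.* Re-encode the scenarios, or replace them altogether.
4. *Approximation.* Accept a modest duality gap.

We construct a problem on which these remedies, even in combination, do essentially no better than listing the scenarios, unless the new uncertainty set is vastly larger than the old one.

## 2 Problem Formulation and Contributions

We consider problems of the form

$$
\min_{x\in\mathcal X}\max_{\xi\in\Xi}\mathcal Q(x,\xi),\qquad
\mathcal Q(x,\xi)=\min_{y\in\mathcal Y}\{c^\top x+d^\top y: Tx+Wy\ge h(\xi)\}. \tag{$\mathcal P$}
$$

Here $\mathcal X=[0,1]^{n_1}$, $\mathcal Y$ is a polyhedron, $h$ is affine, and $\Xi\subseteq\{0,1\}^p$ is nonempty. The Lagrangian of [20] is

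$$
\mathcal L(x,\xi,\lambda)=\min_{y\in\mathcal Y,\ z\in[0,1]^p}\{c^\top x+d^\top y+\lambda\|z-\xi\|_1: Tx+Wy\ge h(z)\}. \tag{1}
$$

Its objective is affine in $z$ because $\xi$ is binary. The following definition retains only the feature that the feasible set does not depend on the scenario.

A **reformulation** consists of a polyhedron $P\subseteq\mathcal X\times\mathbb R^{n'}$ and a finite family $\mathcal F$ of affine functions, called its scenarios. We require that

$$
\mathcal L_f(x)=\min_w\{f(x,w):(x,w)\in P\}
$$

be finite for all $x\in\mathcal X$ and $f\in\mathcal F$.

- Its **size** is the number of inequalities describing $P$. Variables and equations are not counted, and coefficients may be arbitrary reals.
- It has **penalty** at most $\Lambda$ if, for all $x$ and $f$, some minimizer $w$ satisfies $f'(x,w)\le f(x,w)+\Lambda$ for every $f'\in\mathcal F$.
- It is **accurate** if $|\max_f\mathcal L_f(x)-\max_\xi\mathcal Q(x,\xi)|\le1/10$ for all $x\in\mathcal X$.
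- It is **scenario-wise accurate** if $\mathcal F=\{f_\xi:\xi\in\Xi\}$ and $|\mathcal L_{f_\xi}(x)-\mathcal Q(x,\xi)|\le1/10$ for all $x$ and $\xi$.

We say *exact* in place of *accurate* when the error is zero.

**Remark 1.** Model (1) has penalty at most $\lambda p$, whatever cuts or auxiliary variables are added to it. Penalties are measured in units of the objective, so rescaling variables does not change them.

**Remark 2.** Both maxima in the definition of accuracy are polyhedral convex functions of $x$. By conjugate duality, accuracy therefore means that the optimal values of the two problems agree to within $1/10$ after any common linear first-stage cost is added. As in (1), one polyhedron must serve all first-stage decisions.

We write $[n]=\{1,\dots,n\}$. For a binary vector $\zeta$ and a set $S$ of coordinates, let $\chi_S(\zeta)=(-1)^{\sum_{i\in S}\zeta_i}$. The *density* of a set is its probability under the uniform distribution.

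### 2.1 Literature review

The closed-form multiplier of [20] is the difference between an upper and a lower bound on the objective. Lefebvre and Subramanyam [18] showed that it needs stronger assumptions than originally stated, and proved it under integrality and total unimodularity conditions. For bounded problems with integer first stage they also gave a multiplier that is computable in polynomial time but exponentially large. Related reformulations and penalty bounds appear in [5, 16, 17], and the hardness of validating big-M constants is studied in [14]. These results concern particular formulations and do not exclude better ones.

Lower bounds that cover all formulations usually rest on nonnegative factorizations [22]. Size alone cannot be the obstruction here, since (1) is small and is exact on our instance for large $\lambda$. Two lines of work are closest to ours.

- Hrubeš [12] studies the nonnegative rank of counting matrices shifted by a small constant, which acts as the reciprocal of a multiplier. Part [21] proves quasi-polynomial bounds at inverse-polynomial shifts.
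- Göös et al. [6] show that low-degree Sherali–Adams refutations can need exponentially large coefficients.

Both concern certificates for a single infeasible system. In our construction, the matrix of each single scenario has small nonnegative rank. The obstruction is that different scenarios cannot share their factors. We know of no earlier lower bound on the multiplier that holds for all linear reformulations of $\mathcal P$.

Several of our tools are borrowed. Planting many copies of one system follows [4]. Moving a defect out of view, and extrapolating to a fractional count, are ideas from the Tseitin and knapsack lower bounds [10, 11]. Section 4.2 adapts the rectangle decompositions of [7, 8, 15]. Section 4.3 uses spread families in the manner of [1, 19]. We prove the versions that we need.

### 2.2 Contributions

For all integers $t\ge p\ge2$ we construct an instance of $\mathcal P$ of size $\mathrm{poly}(t)$. Its decisions are continuous, its data are integers in $[-3,3]$, and $0\le\mathcal Q\le1$. The following statements hold for every choice of $\Xi$.

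1. Every accurate reformulation with at most $2^t$ scenarios and penalty at most $2^t$ has size greater than $|\Xi|/2-2$ (Theorem 2).
2. Every scenario-wise accurate reformulation with $k$ binary variables, size $R$ and penalty at most $2^t$ satisfies $2^k(R+1)>|\Xi|/2-1$ (Theorem 3).
3. The first bound is attained up to a factor $\mathrm{poly}(t)$, and its restrictions cannot be dropped (Theorem 4 and Table 1).

**Table 1.** Exact reformulations of the instance, compared with the lower bound.

| Reformulation | Size | Binary variables | Scenarios | Penalty |
|---|---|---|---|---|
| Lagrangian (1) | $\mathrm{poly}(t)$ | $0$ | $\lvert\Xi\rvert$ | $2^{\mathrm{poly}(t)}$ |
| Enumeration | $\lvert\Xi\rvert\,\mathrm{poly}(t)$ | $0$ | $\lvert\Xi\rvert$ | $p$ |
| (1) with binary $z$ | $\mathrm{poly}(t)$ | $p$ | $\lvert\Xi\rvert$ | $p$ |
| Dual solutions as scenarios | $\mathrm{poly}(t)$ | $0$ | $2^{\mathrm{poly}(t)}$ | $\mathrm{poly}(t)$ |
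| **Lower bound** | $>\lvert\Xi\rvert/2-2$ | $0$ | $\le2^t$ | $\le2^t$ |

Section 3 builds the instance. Section 4 proves a lower bound for nonnegative factorizations, and Section 5 applies it to reformulations. Section 6 discusses the scope of the results.

## 3 A Hard Two-Stage Problem

Fix $t\ge p\ge2$. Let $n$ be the least multiple of $5$ that is at least $t$ and at least a large absolute constant. Numerical inequalities in $n$ are asserted only for large $n$. Set

$$
\Delta=n/5,\quad m=n^{24},\quad \theta=n^{-9},\quad L=2^{7n},\quad K=2^{16n},\quad H=3nK,\quad M=2^{18n}.
$$

### 3.1 An infeasible system of equations

On the node set $[n]$, consider flows $X_{uv}$ for $u<v$, quotas $Y_v$, surpluses $Z_v$, and deficits $E_{vj}$ for $j\in[p]$. Each is a nonnegative integer with $17n$ bits. They are required to satisfy

$$
\sum_{u<v}X_{uv}+Y_v+Z_v=\sum_{u>v}X_{vu}+H+\sum_jE_{vj}\qquad(v\in[n]), \tag{2}
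$$

$$
\sum_vY_v=nH+1, \tag{3}
$$

$$
E_{vj}=0\qquad(v\in[n],\ j\in[p]). \tag{4}
$$

We write these conditions as equations in the bits. Each side of (2) is evaluated by a chain of two-term additions, using new $17n$-bit numbers for the partial sums. The two chains end in the same number. The chain for (3) ends in the constant $nH+1$. An addition $A+B=C$ becomes

$$
A_i+B_i+\kappa_i=C_i+2\kappa_{i+1}\qquad(0\le i<17n),
$$

where $\kappa_0=\kappa_{17n}=0$ and the other carries are new bits. These equations have *color* $0$. The condition $E_{vj}=0$ becomes one equation per bit, of color $j$.

Let $\zeta\in\{0,1\}^N$ collect all the bits. Write the equations as $g_k(\zeta)=0$, and let $j(k)$ be the color of equation $k$. There are $O(n^3)$ bits and equations, hence fewer than $n^4$ of each. Every $g_k$ involves at most five bits, and $|g_k|\le3$ on binary vectors.

**Lemma 1 (Infeasibility certificate).** *There are numbers $\mu_k$ with $|\mu_k|\le2^{17n}$ such that*

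$$
\sum_k\mu_kg_k(\zeta)=1+\sum_vZ_v(\zeta)\qquad\text{for all }\zeta\in\mathbb R^N,
$$

*where $Z_v(\zeta)$ is the linear form given by the binary expansion of $Z_v$.*

*Proof.* Weight the $i$th equation of an addition by $2^i$. The carries telescope, and the sum is $A+B-C$. Signed sums along the chains then give the left side minus the right side of (2), and also $nH+1-\sum_vY_v$. The same weights give each $E_{vj}$. When all these expressions are added, the flows, quotas and deficits cancel. Each equation has been used once. ∎

### 3.2 The instance

We make $m^2$ copies of each bit. The set of *positions* is $\Omega=[N]\times[m]\times[m]$, where the first coordinate names the bit. A *selection* $\alpha$ is a set containing one position for each bit. For $y\in\mathbb R^\Omega$, let $y[\alpha]\in\mathbb R^N$ be the selected entries. A *table* is a vector $\beta\in\{0,1\}^\Omega$.

The first stage installs a capacity $x_e\in[0,1]$ of each *resource* $e$. There are two kinds of resources.

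- A resource $(k,\sigma,b)$ has color $j(k)$. Here $k$ is an equation, $\sigma$ chooses a position for each bit of $g_k$, and $b\in\{0,1\}$.
- A resource $(j,b)$ has color $j$, where $j\in[p]$ and $b\in\{0,1\}$.

Put $\xi_0=0$. A resource with color $j$ and last index $b$ *survives* if $\xi_j=b$, and *fails* otherwise. Let $g_k(y_\sigma,\rho)$ denote $g_k$ evaluated on the copies $\sigma$, with its constant term multiplied by $\rho$. The second stage is

$$
\mathcal Q(x,\xi)=\left[\begin{aligned}
\min_{y,s,\rho,\eta\ge0}\ \ &\eta\\
\text{s.t.}\ \ &\eta+\rho+\textstyle\sum_{j,b}s_{j,b}\ge1,\\
&|g_k(y_\sigma,\rho)|\le3(s_{k,\sigma,0}+s_{k,\sigma,1})\quad\text{for all }k,\sigma,\\
&s\le x,\qquad s_e=0\ \text{ if $e$ fails}
\end{aligned}\right]. \tag{5}
$$

Thus a unit demand is met by production $\rho$ or from stock, and $\eta$ is the shortfall. As written, (5) has the indicator form of [20]. It takes the form $\mathcal P$ when the last condition is written as $s_e\le\xi_j$ for $b=1$ and $s_e\le1-\xi_j$ for $b=0$. Its size is polynomial in $n$. Taking $\eta=1$ and all other variables zero shows that $0\le\mathcal Q\le1$.

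Let $\alpha|k$ be the restriction of a selection to the bits of $g_k$, and define

$$
V_{\alpha,\xi}(x)=\sum_kx_{k,\,\alpha|k,\,\xi_{j(k)}},\qquad O_\xi(x)=\sum_{j\in[p]}x_{j,\xi_j}.
$$

Let $\mathrm{viol}(\zeta)$ be the number of equations that $\zeta$ violates. Let $\mathrm{viol}_{\xi,\xi^*}(\zeta)$ count only those whose color $j$ satisfies $\xi_j=\xi^*_j$.

**Lemma 2 (Properties of the value function).**

1. *For all $\alpha$, $\xi$ and $x\in\mathcal X$, we have $\mathcal Q(x,\xi)\ge1-3\cdot2^{17n}V_{\alpha,\xi}(x)-O_\xi(x)$.*
2. *For every table $\beta$ and every $\xi^*\in\Xi$ there is a decision $x=x(\beta,\xi^*)\in\mathcal X$ such that, for all $\alpha$ and $\xi$,*

$$
\mathcal Q(x,\xi)=0,\qquad V_{\alpha,\xi}(x)=\mathrm{viol}_{\xi,\xi^*}(\beta[\alpha]),\qquad O_\xi(x)=\|\xi-\xi^*\|_1 .
$$

*Proof.* By Lemma 1, every feasible solution satisfies

$$
\rho\le\rho+\sum_vZ_v(y[\alpha])=\sum_k\mu_kg_k(y_{\alpha|k},\rho)\le3\cdot2^{17n}V_{\alpha,\xi}(x).
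$$

The first statement now follows from the demand constraint.

For the second, set $x_{k,\sigma,b}=1$ if $b=\xi^*_{j(k)}$ and $g_k(\beta_\sigma,1)\ne0$. Set $x_{j,b}=1$ if $b\ne\xi_j^*$, and set all other capacities to zero. The formulas for $V$ and $O$ follow directly. If $\xi=\xi^*$, then $y=\beta$ and $\rho=1$ can be completed to a solution with $\eta=0$. If $\xi_j\ne\xi_j^*$ for some $j$, take $y=0$ and $\rho=0$, and meet the demand from resource $(j,\xi_j)$. ∎

## 4 A Lower Bound for Nonnegative Factorizations

Call a partial assignment of the bits **flexible** if, for every $j\in[p]$, it extends to an assignment satisfying all equations whose color is not $j$. Restrictions of flexible assignments are flexible. Since $p\ge2$, a flexible assignment violates no equation.

We shall show that each scenario needs a very large factor on a set of selections and tables described by a flexible assignment. If too many scenarios use the same factor, flexibility makes it large at an entry that the penalty bound keeps small.

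### 4.1 A signed test function

**Lemma 3 (Test function).** *There is a function $\Psi:\{0,1\}^N\to[-n^{2n},n^{2n}]$ with the following properties. Write $\tilde{\mathbb E}[\psi]=\mathbb E[\Psi(\zeta)\psi(\zeta)]$ for uniform $\zeta$. Then $\tilde{\mathbb E}[1]\ge3/4$, and $|\tilde{\mathbb E}[\chi_S]|\le2$ for all $S$. Moreover, if $\psi$ takes values in $[0,1]$ and depends on a set $S$ of at most $2\Delta$ bits, then:*

1. *$\tilde{\mathbb E}[\psi]\ge-2^{1-6n}$;*
2. *$|\tilde{\mathbb E}[\psi]|\le2^{-23n}$ if $\psi$ vanishes on all flexible assignments of $S$.*

*Proof.* Draw the flows $X_{uv}$ independently, each as the sum of two independent uniform elements of $\{0,\dots,K-1\}$. For $U\subseteq[n]$, put $\delta_U=1+L|U|$. Given a node $v$ and a color $j\in[p]$, define an assignment $\zeta(v,j,X,U)$ as follows.

- Set $Z_u=L$ for $u\in U$, and $Z_u=0$ otherwise.
- Set $E_{vj}=\delta_U$, and set all other deficits to zero.
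- Determine the quotas from (2), and compute all partial sums and carries correctly.

The quotas lie in $[0,6nK]$ and sum to $nH+\delta_U-L|U|=nH+1$. All numbers fit in $17n$ bits. Hence only equations of color $j$ are violated. Define

$$
\nu_v[\psi]=\sum_{U\subseteq[n]}\frac{(-1)^{|U|}}{\delta_U}\,\mathbb E_X\,\psi\big(\zeta(v,1,X,U)\big).
$$

The empty set has weight $1$. The other weights have total absolute value at most $2^n/L=2^{-6n}$.

Say that a bit *touches* $v$ if it belongs to a flow incident with $v$, to $Z_v$, to some $E_{vj}$, or to a partial sum or carry in the balance equation of $v$. The bits of the quotas and of the chain for (3) touch no node. Each bit touches at most two nodes.

We claim that if $|\psi|\le1$ and $\psi$ depends only on bits touching neither $v$ nor $v'$, then

$$
|\nu_v[\psi]-\nu_{v'}[\psi]|\le2^{n+1}(1+nL)/K^2. \tag{6}
$$

Assume $v<v'$. Fix all flows except $X_{vv'}$, and fix $U\setminus\{v'\}$. This fixes every number in the balance equation of every node other than $v$ and $v'$. By (3), the quota $Y_v$ then determines $Y_{v'}$, and hence all bits on which $\psi$ depends.

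Up to a fixed additive constant, $Y_v$ equals $X_{vv'}+\delta_U$ when the deficit is at $v$, and equals $X_{vv'}$ when it is at $v'$. So there is one function $\varphi:\mathbb Z\to[-1,1]$ for which the two values of $\psi$ are $\varphi(X_{vv'}+\delta_U)$ and $\varphi(X_{vv'})$, whether or not $v'\in U$.

Put $\Gamma(i)=\mathbb E\,\varphi(X_{vv'}+i)$. Its second difference at $i$ is

$$
\big(\varphi(i+2K)-2\varphi(i+K)+\varphi(i)\big)/K^2,
$$

which has absolute value at most $4/K^2$. Therefore

$$
\big|\Gamma(\delta_U)-\Gamma(0)-\delta_U(\Gamma(1)-\Gamma(0))\big|\le2\delta_U^2/K^2 .
$$

After multiplication by $(-1)^{|U|}/\delta_U$, the linear terms for $v'\in U$ and $v'\notin U$ cancel. The remaining error is at most $\sum_U2\delta_U/K^2$, which proves (6).

For each $S$ with $|S|\le2\Delta$, choose a node $v(S)$ that $S$ does not touch. This is possible because $4\Delta<n$. Set

$$
\Psi=\sum_{|S|\le2\Delta}\nu_{v(S)}[\chi_S]\,\chi_S .
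$$

Each coefficient has absolute value at most $2$, so $|\Psi|\le2(N+1)^{2\Delta}\le n^{2n}$.

Now let $\psi$ and $S$ be as in the statement. By Cauchy–Schwarz, the Fourier coefficients of $\psi$ have absolute sum at most $2^\Delta$. Applying (6) to each $\chi_{S'}$ with $S'\subseteq S$ gives

$$
|\tilde{\mathbb E}[\psi]-\nu_{v(S)}[\psi]|\le2^{\Delta+n+1}(1+nL)/K^2\le2^{-23n}.
$$

The bound on the weights now yields the first property and $\tilde{\mathbb E}[1]\ge3/4$.

Finally, the restriction of $\zeta(v(S),j,X,U)$ to $S$ does not depend on $j$, so it is flexible. Under the hypothesis of the second property we thus have $\nu_{v(S)}[\psi]=0$. ∎

### 4.2 Rectangles

A random set $F\subseteq\Omega$ is *$\varepsilon$-spread* if $\Pr[T\subseteq F]\le\varepsilon^{|T|}$ for all $T\subseteq\Omega$. A set of tables is *large* if its density is at least $2^{-n^2}$.

We use the hypercontractive inequality [9, Chapters 9–10]. It states that, for every real function $\psi$ on a binary cube and every $\varepsilon\in[0,1]$,

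$$
\sum_T\varepsilon^{|T|}\big(\mathbb E[\psi\chi_T]\big)^2\le\big(\mathbb E|\psi|^{1+\varepsilon}\big)^{2/(1+\varepsilon)}.
$$

**Lemma 4 (Fourier decay).** *Let $B$ be large, and let $F$ be an $n^{-8}$-spread random set of at most $N$ positions. Then, for every $i\ge1$,*

$$
\sum_{|T|=i}\Pr[T\subseteq F]\,\big|\mathbb E_{\beta\in B}\chi_T(\beta)\big|\le2n^{-i}.
$$

*Proof.* Apply hypercontractivity to the indicator of $B$ with $\varepsilon=n^{-2}$, and divide by the squared density of $B$. This gives

$$
\sum_T\varepsilon^{|T|}(\mathbb E_{\beta\in B}\chi_T)^2\le2^{2\varepsilon n^2}=4 .
$$

Hence $\sum_{|T|=i}(\mathbb E_{\beta\in B}\chi_T)^2\le4n^{2i}$. We also have $\sum_{|T|=i}\Pr[T\subseteq F]^2\le n^{-8i}\binom Ni\le n^{-4i}$. Cauchy–Schwarz completes the proof. ∎

For $\pi\in[m]^N$, the *block* $\mathcal A_\pi$ consists of the selections whose position for bit $i$ lies in $\{i\}\times\{\pi_i\}\times[m]$, for every $i$. Densities of sets of selections are taken within their block. For $A\subseteq\mathcal A_\pi$ and a set $B$ of tables, put

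$$
\mathcal W(A,B)=\mathbb E\big[\mathbf 1_A(\alpha)\,\mathbf 1_B(\beta)\,\Psi(\beta[\alpha])\big],
$$

where $\alpha\in\mathcal A_\pi$ and $\beta$ are independent and uniform.

A **core** in $A\times B$ is a triple $(G,A',B')$ with the following properties.

- $G\subseteq\Omega\times\{0,1\}$ is a set of labeled positions that belong to distinct bits. Its labels form a flexible assignment of these bits.
- $A'\subseteq A$ is nonempty, and all its members contain the positions of $G$. The remaining positions of a uniform member form a $\theta$-spread set.
- $B'\subseteq B$ is large, and all its members agree with the labels of $G$.

**Lemma 5 (Rectangle bound).** *We always have $\mathcal W(A,B)\ge-2^{-5n}$. If $A\times B$ contains no core, then $\mathcal W(A,B)\ge-2^{-22n}$.*

*Proof.* We partition $A$ greedily. While the remaining set has density greater than $(\theta m)^{-\Delta}=n^{-3n}$, choose a largest set $T$ of positions that is contained in at least a fraction $\theta^{|T|}$ of its members. Remove those members as one piece $A'$.

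By maximality, the other positions of a uniform member of $A'$ form a $\theta$-spread set. The density of $A'$ exceeds $\theta^{|T|}(\theta m)^{-\Delta}$ and is at most $m^{-|T|}$. Hence $|T|<\Delta$.

For each piece $A'$, split $B$ into at most $2^\Delta$ parts $B'$ according to the entries on $T$. Discard the parts that are not large, and discard the final remainder of $A$. This changes $\mathcal W(A,B)$ by at most

$$
n^{2n}\big(n^{-3n}+2^{\Delta-n^2}\big)\le2n^{-n}.
$$

Consider a remaining pair $A',B'$. Let $I$ be the set of bits of $T$, and let $\iota(\zeta)$ indicate that $\zeta$ takes on $I$ the values prescribed by $B'$. For uniform $(\alpha,\beta)\in A'\times B'$, the law of $\beta[\alpha]$ has density

$$
2^{|I|}\,\iota\sum_{S\subseteq[N]\setminus I}\gamma_S\chi_S,\qquad\gamma_S=\mathbb E\,\chi_S(\beta[\alpha]),
$$

with respect to the uniform distribution. Here $\gamma_\emptyset=1$, and Lemma 4 gives $\sum_{|S|=i}|\gamma_S|\le2n^{-i}$ for $i\ge1$. Thus $\mathcal W(A',B')$ is the density of $A'\times B'$ times

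$$
2^{|I|}\sum_S\gamma_S\,\tilde{\mathbb E}[\iota\chi_S].
$$

Each $\iota\chi_S$ is an average of signed characters, so $|\tilde{\mathbb E}[\iota\chi_S]|\le2$. The terms with $|S|>\Delta$ therefore contribute at most $n^{-\Delta}$ to the sum in absolute value.

Since $\sum_{S\ne\emptyset}|\gamma_S|\le1$, the function $\sum_{|S|\le\Delta}\gamma_S\iota\chi_S$ is a convex combination of $\iota$ and functions $\iota\cdot(1\pm\chi_S)$ with $|S|\le\Delta$. Each of these takes values in $[0,2]$ and depends on at most $2\Delta$ bits. By Lemma 3, its value under $\tilde{\mathbb E}$ is at least $-2^{2-6n}$.

If $A\times B$ contains no core, then the prescribed assignment of $I$ is not flexible. These functions then vanish on flexible assignments, and the bound improves to $-2^{1-23n}$.

The densities of the sets $A'\times B'$ sum to at most one. Hence

$$
\mathcal W(A,B)\ge-2^\Delta\big(2^{2-6n}+n^{-\Delta}\big)-2n^{-n}\ge-2^{-5n}.
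$$

When there is no core, $2^{1-23n}$ replaces $2^{2-6n}$, and the right side is at least $-2^{-22n}$. ∎

### 4.3 Scenarios cannot share factors

A *type* is a pair $\tau=(\xi,\pi)\in\Xi\times[m]^N$.

**Theorem 1 (Factorization bound).** *Suppose that for every type $\tau=(\xi,\pi)$ we are given a set $A_\tau\subseteq\mathcal A_\pi$ of density at least $2^{-n}$, vectors $a(\tau,\alpha)\in\mathbb R_+^D$ for $\alpha\in A_\tau$, and vectors $b(\tau,\beta)\in\mathbb R^D_+$ for all tables $\beta$. Suppose that, for all types $\tau=(\xi,\pi)$ and $\tau^*=(\xi^*,\pi^*)$, all $\alpha\in A_\tau$ and all $\beta$,*

$$
a(\tau,\alpha)^\top b(\tau,\beta)=M\,\mathrm{viol}(\beta[\alpha])-\tfrac12, \tag{7}
$$

$$
a(\tau,\alpha)^\top b(\tau^*,\beta)\le2^{2n}\quad\text{whenever }\ \mathrm{viol}_{\xi,\xi^*}(\beta[\alpha])=0. \tag{8}
$$

*Then $D>|\Xi|/2$.*

*Proof.* Suppose that $D\le|\Xi|/2$. In particular $D\le2^n$.

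*Step 1: every type has a large factor on a core.* Fix $\tau$, omit it from the notation, and extend $a$ by zero to its whole block. Lemma 3, applied to the violation indicator of each equation, gives

$$
\tilde{\mathbb E}\big[M\,\mathrm{viol}-\tfrac12\big]\le Mn^42^{-23n}-\tfrac38\le-\tfrac14 .
$$

For a uniform table, $\beta[\alpha]$ is uniform and independent of $\alpha$. Multiply (7) by $\mathbf 1_{A_\tau}(\alpha)\Psi(\beta[\alpha])$ and take expectations. The result is at most $-2^{-n-2}$, so some index $r\in[D]$ satisfies

$$
\mathbb E\big[a_r(\alpha)\,b_r(\beta)\,\Psi(\beta[\alpha])\big]\le-2^{-2n-2}. \tag{9}
$$

The left side equals

$$
\int_0^{\max a_r}\!\!\int_0^{\max b_r}\mathcal W\big(\{a_r>u\},\{b_r>u'\}\big)\,du'\,du .
$$

By (7), the domain has area at most $Mn^4\le2^{19n}$. Its part with $uu'\le2^{2n}$ has area at most $2^{2n}(1+\ln2^{19n})\le20n\,2^{2n}$.

Suppose that no rectangle with $uu'>2^{2n}$ contains a core. By Lemma 5 the integral is then at least

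$$
-20n\,2^{2n}2^{-5n}-2^{19n}2^{-22n}=-(20n+1)2^{-3n},
$$

which contradicts (9). Consequently, each type $\tau$ has an index $r_\tau$, a core $(G_\tau,A'_\tau,B'_\tau)$ and positive numbers $u_\tau,u'_\tau$ such that

$$
a_{r_\tau}(\tau,\cdot)>u_\tau\text{ on }A'_\tau,\qquad b_{r_\tau}(\tau,\cdot)>u'_\tau\text{ on }B'_\tau,\qquad u_\tau u'_\tau>2^{2n}. \tag{10}
$$

*Step 2: several scenarios use the same factor.* Let $\tau$ be a uniform type. Choose an index $r$ and a set $J\subseteq\Omega\times\{0,1\}$ that maximize

$$
\theta^{-|J|}\Pr[r_\tau=r,\ J\subseteq G_\tau].
$$

Let $\mathcal T$ be the set of types in this event. Comparison with $J=\emptyset$ shows that $\Pr[\mathcal T]\ge\theta^{|J|}/D$.

Let $\tau^*=(\xi^*,\pi^*)$ minimize $u_\tau$ over $\mathcal T$. The condition $J\subseteq G_\tau$ prescribes $|J|$ coordinates of $\pi$. Hence

$$
\Pr[\tau\in\mathcal T,\ \xi=\xi^*]\le\frac{m^{-|J|}}{|\Xi|}\le\frac{\theta^{|J|}}{2D}\le\frac12\Pr[\mathcal T].
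$$

So the set $\mathcal T'$ of types in $\mathcal T$ with $\xi\ne\xi^*$ contains at least half of $\mathcal T$.

Now draw $\tau$ uniformly from $\mathcal T'$, and then $\alpha$ uniformly from $A'_\tau$. Let $F$ be $\alpha$ with the positions of $J$ removed. We show that $F$ is $n^{-8}$-spread.

Let $T$ be a nonempty set of positions disjoint from those of $J$, and let $T_1\subseteq T$. By the choice of $(r,J)$, each labeling of $T_1$ is contained in $G_\tau$ for at most a fraction $\theta^{|T_1|}$ of $\mathcal T$. For our random $\tau\in\mathcal T'$, all positions of $T_1$ therefore occur in $G_\tau$ with probability at most $2(2\theta)^{|T_1|}$. Given $\tau$, the positions of $\alpha$ outside $G_\tau$ are $\theta$-spread. Thus

$$
\Pr[T\subseteq F]\le\sum_{T_1\subseteq T}2(2\theta)^{|T_1|}\theta^{|T\setminus T_1|}=2(3\theta)^{|T|}\le n^{-8|T|}.
$$

*Step 3: the shared factor violates (8).* For each $\tau=(\xi,\pi)\in\mathcal T'$, choose $j$ with $\xi_j\ne\xi_j^*$. By flexibility, the labels of $G_\tau$ extend to an assignment $\zeta^\tau$ that violates only equations of color $j$. Then $\mathrm{viol}_{\xi,\xi^*}(\zeta^\tau)=0$.

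Draw $(\tau,\alpha)$ as in Step 2, and independently draw $\beta$ uniformly from $B'_{\tau^*}$. Both $\beta[\alpha]$ and $\zeta^\tau$ agree with the labels of $J$. Therefore

$$
2^{|F|}\,\mathbf 1\big[\beta[\alpha]=\zeta^\tau\big]=1+\sum_{\emptyset\ne T\subseteq F}\pm\chi_T(\beta),
$$

with signs that do not depend on $\beta$. By Lemma 4, the expectation is at least $1-\sum_{i\ge1}2n^{-i}>0$.

So there exist $\tau\in\mathcal T'$, $\alpha\in A'_\tau$ and $\beta\in B'_{\tau^*}$ with $\beta[\alpha]=\zeta^\tau$. For these, (10) and the choice of $\tau^*$ give

$$
a(\tau,\alpha)^\top b(\tau^*,\beta)\ge a_r(\tau,\alpha)\,b_r(\tau^*,\beta)>u_\tau u'_{\tau^*}\ge u_{\tau^*}u'_{\tau^*}>2^{2n}.
$$

This contradicts (8). ∎

## 5 Size of Reformulations

### 5.1 Main results

**Theorem 2 (Linear reformulations).** *Let $t\ge p\ge2$, and let $\Xi\subseteq\{0,1\}^p$ be nonempty. Every accurate reformulation of instance (5) with at most $2^t$ scenarios and penalty at most $2^t$ has size $R>|\Xi|/2-2$.*

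*Proof.* We first show that for all $\alpha$ and $\xi\in\Xi$ there is an $f\in\mathcal F$ with

$$
\mathcal L_f(x)\ge0.6-M\,V_{\alpha,\xi}(x)-10p\,O_\xi(x)\qquad\text{for all }x\in\mathcal X. \tag{11}
$$

Define $x^\circ$ to be $1/M$ on the coordinates appearing in $V_{\alpha,\xi}$, to be $1/(40p)$ on those appearing in $O_\xi$, and to be $1/2$ elsewhere. Lemma 2 gives $\mathcal Q(x^\circ,\xi)\ge0.95$. By accuracy, some $f$ satisfies $\mathcal L_f(x^\circ)\ge0.85$, and $\mathcal L_f\le1.1$ on $\mathcal X$.

The convex function $\mathcal L_f$ has a subgradient $\gamma$ at the interior point $x^\circ$. The box $[0,2x^\circ]$ lies in $\mathcal X$. Evaluating the subgradient inequality at a suitable corner of this box gives $\sum_e|\gamma_e|x_e^\circ\le1/4$. Moreover, for all $x\in\mathcal X$ and all $e$,

$$
|x_e-x_e^\circ|\le x_e^\circ\big(1+M\,V_{\alpha,\xi}(x)+40p\,O_\xi(x)\big).
$$

The subgradient inequality now implies (11).

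Since $|\mathcal F|\le2^n$, each type $\tau=(\xi,\pi)$ has one function $f_\tau$ that satisfies (11) for all $\alpha$ in a set $A_\tau\subseteq\mathcal A_\pi$ of density at least $2^{-n}$. For such $\alpha$, the affine function

$$
f_\tau(x,w)+M\,V_{\alpha,\xi}(x)+10p\,O_\xi(x)-0.6 \tag{12}
$$

is nonnegative on $P$. By Farkas' lemma, it agrees on $P$ with a nonnegative combination of the $R$ slacks and the constant $1$. Let $a(\tau,\alpha)\in\mathbb R_+^{R+2}$ list these $R+1$ coefficients, followed by $1$.

Given a type $\tau^*=(\xi^*,\pi^*)$ and a table $\beta$, let $x=x(\beta,\xi^*)$ be the decision from Lemma 2. Let $w$ be a minimizer for $f_{\tau^*}$ as in the definition of the penalty. Accuracy gives $f_{\tau^*}(x,w)\le0.1$. Let $b(\tau^*,\beta)\in\mathbb R_+^{R+2}$ list the slacks at $(x,w)$, then $1$, and then $0.1-f_{\tau^*}(x,w)$. By Lemma 2,

$$
a(\tau,\alpha)^\top b(\tau^*,\beta)=f_\tau(x,w)-f_{\tau^*}(x,w)+M\,\mathrm{viol}_{\xi,\xi^*}(\beta[\alpha])+10p\|\xi-\xi^*\|_1-\tfrac12 .
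$$

For $\tau=\tau^*$, this is (7). When the violation count is zero, it is at most $2^t+10p^2\le2^{2n}$, which is (8). Theorem 1 gives $R+2>|\Xi|/2$. ∎

For example, take $\Xi=\{0,1\}^p$ and $\lambda\le2^t/p$. Strengthen (1) by any continuous auxiliary variables and valid inequalities, keeping at most $2^{p-1}-2$ inequalities in total. Some first-stage decision then still has a worst-case duality gap above $1/10$, although all recourse values lie in $[0,1]$.

We next allow $k$ of the variables $w$ to be binary, leaving the other definitions unchanged.

**Theorem 3 (Reformulations with binary variables).** *Let $t\ge p\ge2$, and let $\Xi\subseteq\{0,1\}^p$ be nonempty. Every scenario-wise accurate reformulation of instance (5) with $k$ binary variables, size $R$ and penalty at most $2^t$ satisfies $2^k(R+1)>|\Xi|/2-1$.*

*Proof.* For $\tau=(\xi,\pi)$, take $f_\tau=f_\xi$ and $A_\tau=\mathcal A_\pi$. Inequality (11) follows directly from Lemma 2 and scenario-wise accuracy.

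Fixing the binary variables splits $P$ into at most $2^k$ nonempty polyhedra, each described by $R$ inequalities. Apply Farkas' lemma to (12) on each of them. Let $a(\tau,\alpha)$ concatenate the resulting coefficient vectors, followed by $1$.

Choose $(x,w)$ as in the previous proof. In $b(\tau^*,\beta)$, put the slacks and the constant $1$ in the segment of the polyhedron containing $(x,w)$, and put zeros in the other segments. Keep the same last coordinate. The formula for the inner products is unchanged, so Theorem 1 gives $2^k(R+1)+1>|\Xi|/2$. ∎

For $\Xi=\{0,1\}^p$ and $t=\mathrm{poly}(p)$, such a reformulation of polynomial size therefore needs $p-O(\log p)$ binary variables.

### 5.2 Sharpness

**Theorem 4 (Matching reformulations).** *Instance (5) has exact reformulations with the parameters in the first four rows of Table 1. The first three are scenario-wise exact.*

*Proof.* Write (5) in the form $\mathcal P$. Its dual feasible region does not depend on $(x,\xi)$. An optimal dual solution can therefore always be taken from a fixed set of $2^{\mathrm{poly}(t)}$ basic solutions. By Cramer's rule, their nonzero entries have absolute values in $[2^{-q},2^q]$ for some integer $q=\mathrm{poly}(t)$.

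*Lagrangian.* Following [18], apply weak duality at $(x,z)$ to a basic dual solution that is optimal at $(x,\xi)$. Every feasible solution at $(x,z)$ has $\eta\ge\mathcal Q(x,\xi)-n_12^q\|z-\xi\|_1$. Hence (1) is exact for $\lambda=n_12^q$.

*Enumeration.* For each $\xi'\in\Xi$, consider the feasible set of (1) with $z=\xi'$ and with $x\in\mathcal X$ as a variable. These nonempty polyhedra have a common recession cone. Balas' formulation [3] describes the convex hull of their union with $|\Xi|\,\mathrm{poly}(t)$ inequalities. Use the objectives $\eta+\|z-\xi\|_1$.

A point of the polyhedron for $\xi'$ with first-stage component $x'$ has objective at least $\mathcal Q(x',\xi)$. This holds by definition if $\xi'=\xi$, and because $\mathcal Q\le1$ otherwise. Convexity of $\mathcal Q(\cdot,\xi)$ extends the bound to the hull. It is attained with $z=\xi$.

*Binary copy.* Require $z\in\{0,1\}^p$ in (1) and take $\lambda=1$. Every solution with $z\ne\xi$ costs at least $1\ge\mathcal Q(x,\xi)$.

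*Dual solutions as scenarios.* By duality, $\max_\xi\mathcal Q(\cdot,\xi)$ is the maximum of $2^{\mathrm{poly}(t)}$ functions $\ell(x)=\ell_0-\sum_e\ell_ex_e$, where each $\ell_e$ is zero or lies in $[2^{-q},2^q]$. Keep only those that attain the maximum somewhere, so that $0\le\ell_0\le1$.

Let $P$ be given by $x\in\mathcal X$ and $0\le w_{e,i}\le\min\{1,2^ix_e\}$ for all resources $e$ and integers $|i|\le q$. For each $\ell$, put $i_e=\lfloor\log_2\ell_e\rfloor$ whenever $\ell_e>0$, and introduce the scenario

$$
f_\ell(x,w)=\ell_0-\sum_{e:\,\ell_e>0}\ell_e2^{-i_e}w_{e,i_e}.
$$

Its optimal value is $\ell_0-\sum_{e:\,\ell_e>0}\min\{\ell_e2^{-i_e},\ell_ex_e\}$. Since $\ell_e2^{-i_e}\in[1,2)$, this value lies between $\ell(x)$ and $\max\{\ell(x),0\}$. The reformulation is thus exact, and its penalty is at most $2n_1+1$. ∎

## 6 Conclusions

With continuous first-stage decisions, an exponential multiplier can be a property of the two-stage problem itself, which no compact linear model on a comparable uncertainty set avoids. In the worst case, the Lagrangian of [20] therefore cannot be improved to have both polynomial size and a polynomially bounded multiplier. Under the penalty and scenario bounds of Theorem 2, enumeration is optimal for our instance up to a polynomial factor.

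The result is asymptotic. The instance has $O(n^{244})$ resources, an exponent we have not tried to reduce, and it does not bear on the good computational results reported in [18, 20].

The proof uses one polyhedron for a continuous set of first-stage decisions. It does not cover reformulations built for a single fixed decision, or those required to be accurate only at binary decisions. It also leaves open whether semidefinite reformulations obey a similar bound, and whether the obstruction occurs for structured recourse problems such as multicommodity flows.
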